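# Consensus from noisy relative measurements over undirected graphs: Graph-related limit bounds for all protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nodes on a fixed connected undirected graph. Each node observes only noisy differences between its neighbors' states and its own. We ask how small the limit $\limsup_t tE(\|\delta(t)\|^2)$ of the consensus error can be made by any protocol designed for the graph, with nonlinearity and memory allowed. For independent Gaussian noises of variance $\sigma^2$ and large graphs of bounded degree, the answer is
$$\frac{\sigma^2}{2N}\sum_{i<j}R_{ij}+\widetilde\Theta\Big(\frac{\sigma^2}{N}\sum_{i<j}\sqrt{R_{ij}}\Big),$$
where $R_{ij}$ is the effective resistance and $\widetilde\Theta$ hides powers of $\ln N$. The first term is the error of a centralized estimator. The second is the cost of communicating through the states. On a ring the optimum is asymptotic to $\sigma^2N^2/24$, whereas stochastic approximation with the best step size $\alpha/(t+1)$ gives order $\sigma^2N^4$. The protocol attaining the upper bound also converges to the exact initial average.

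*Keywords:* Consensus; Sensor network; Stochastic approximation; Effective resistance; Convergence rate

## 1. Introduction

The standard way to reach consensus under additive communication noise is the stochastic approximation (SA) algorithm. Each node moves toward its noisy readings of its neighbors with a decreasing step size. The conditions for its convergence are well established [1–3].

Its dependence on the network is also known. Rajagopal and Wainwright [4] expressed the asymptotic error of such iterations through the Laplacian spectrum. Tang and Li [5] gave upper and lower graph-related limit bounds for the consensus error $\delta(t)$. They showed that, on an undirected graph, the step size $\alpha/t$ gives the mean square rate $1/t$ when $\alpha\lambda_2>1/2$, where $\lambda_2$ is the algebraic connectivity. A poorly connected network thus needs a large gain, which amplifies the noise. On a ring of $N$ nodes, the best resulting limit of $tE(\|\delta(t)\|^2)$ has order $N^4$. This raises the question of how much of the limit is due to the network and how much to the algorithm.

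Several lines of work bear on this question. Iterate averaging improves the asymptotic variance within the SA framework [6]. Noorshams and Wainwright [7] obtained averaging times of the order of the diameter, up to logarithms, on cycles, grids and random geometric graphs. Their nodes exchange auxiliary messages, which are not counted in the error. When all relative measurements are collected at one place, the best estimation error is given by effective resistances [8]. Resistances also describe the steady-state variance of linear consensus under persistent disturbances, and limits on local linear feedback in that setting were proved in [9,10]. To our knowledge, the best limit over all protocols has not been determined.

The difficulty is that the state of a node is its only means of communication. To tell its neighbors something, a node must move away from them, which increases the consensus error. This is the conflict between control and signalling exhibited by Witsenhausen [11]. Write
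$$K=\frac1N\sum_{i<j}R_{ij},\qquad H=\frac1N\sum_{i<j}\sqrt{R_{ij}}. \tag{1}$$
For fixed connected undirected graphs of maximum degree $\Delta$, we prove the following.

- Under Gaussian noises, if $N>4\Delta$, every protocol has a limit of at least $\sigma^2(K/2+2^{-11}H/\sqrt\Delta)$ from almost every initial state.
- Under sub-Gaussian martingale difference noises, a protocol designed for the graph has a limit of at most $\sigma^2(K/2+\widetilde O(\Delta^{3/2}H))$. Its transient is polynomial in $N$ and the initial error, and all states converge to the exact initial average.
- Consequently, for bounded degree and Gaussian noises, the excess of the optimum over $\sigma^2K/2$ is $\widetilde\Theta(\sigma^2H)$. The SA algorithm with unit weights and the best step size $\alpha/(t+1)$ is suboptimal by a factor $\widetilde\Theta(1/\lambda_2)$.

Some of our tools come from other areas. The lower bound uses the principle that a weak signal carries little information, as in the work of Grover and Sahai on Witsenhausen's problem [12]. The upper bound requires solving Laplacian systems with few messages. Fast sequential and distributed solvers are known [13,14]. We need a version that tolerates noisy messages, and we prove one using subspace correction [15], random partitions [16], their associated partitions of unity [17], and a telescoping sum over scales as in oblivious routing [18].

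Section 2 formulates the problem, Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes. The proofs are in the Appendix.

We use the following notation. The vectors $\mathbf 1$ and $\mathbf e_i$ are the all-ones vector and the $i$th unit vector, and $J=\mathbf 1\mathbf 1^T/N$. The 2-norm is $\|\cdot\|$, and $\|Y\|_4=(E\|Y\|^4)^{1/4}$ for a random vector $Y$. The letter $C$ denotes positive absolute constants, which may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide fixed powers of $\ln N$.

## 2. Problem formulation

Let $\mathcal G$ be a simple undirected graph on $\mathcal V=\{1,\dots,N\}$ with $m$ edges, maximum degree $\Delta$, neighborhoods $\mathcal N_i$ and Laplacian matrix $L$. Each edge gives two channels, and $\mathcal E$ is the set of these $2m$ ordered pairs. For connected $\mathcal G$, the effective resistance is $R_{ij}=(\mathbf e_i-\mathbf e_j)^TL^+(\mathbf e_i-\mathbf e_j)$, where $L^+$ is the pseudoinverse. Then $K=\operatorname{tr}L^+$, and $NK$ is the Kirchhoff index.

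Node $i$ has a state $x_i(t)\in\mathbf R$ and observes
$$z_{ji}(t)=x_j(t)-x_i(t)+\omega_{ji}(t),\qquad j\in\mathcal N_i. \tag{2}$$
In vector form, $Z(t)=BX(t)+W(t)$, where $B$ is the $2m\times N$ incidence matrix and $B^TB=2L$. A *protocol* is a rule
$$x_i(t+1)=x_i(t)+u_i(t),\qquad t\ge0, \tag{3}$$
in which $u_i(t)$ is a Borel function of $\{z_{ji}(r):j\in\mathcal N_i,\ r\le t\}$. The function may depend on $i$, $t$, the graph, the noise level, and a common random seed independent of the noises. The consensus error is $\delta(t)=(I-J)X(t)$.

The SA algorithm of [5] is the case $u_i(t)=a(t)\sum_ja_{ij}z_{ji}(t)$. Like that algorithm, our protocols use only differences of states. This excludes trivial rules such as sending every state to zero.

For independent $N(0,\sigma^2)$ noises, we define the optimal limit
$$M^*(\mathcal G)=\inf_{\text{protocols}}\ \sup_{X(0)\in\mathbf R^N}\ \limsup_{t\to\infty}\,tE(\|\delta(t)\|^2). \tag{4}$$
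Our goal is to express $M^*(\mathcal G)$ in terms of the graph.

## 3. Main results

We use the following assumptions.

1. **Topology:**
   - (A1) $\mathcal G$ is fixed, undirected and connected, and $N\ge3$.
2. **Communication noises:**
   - (A2a) $W(t)$ is adapted to a filtration $\{\mathcal F_t\}$, and $E(e^{v^TW(t)}\mid\mathcal F_{t-1})\le e^{\sigma^2\|v\|^2/2}$ for all $v$ and $t$.
   - (A2b) The noises $\omega_{ji}(t)$, $(j,i)\in\mathcal E$, $t\ge0$, are independent with distribution $N(0,\sigma^2)$.

Here $\sigma>0$. Assumption (A2b) implies (A2a), and (A2a) implies that $W(t)$ is a martingale difference sequence.

### 3.1. Lower limit bound

Let $H'$ be defined as $H$ in (1), with the sum restricted to nonadjacent pairs.

**Theorem 3.1.** *Under (A1) and (A2b), every protocol satisfies, for Lebesgue almost every $X(0)$,*
$$\limsup_{t\to\infty}tE(\|\delta(t)\|^2)\ge\sigma^2\Big(\frac K2+\frac{H'}{2^{10}\sqrt\Delta}\Big). \tag{5}$$
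*If $N>4\Delta$, then $H'\ge H/2$.*

**Remark 3.1.** The term $\sigma^2K/2$ is the error of centralized least squares [8]. The second term is the new part of (5). It shows that, on any graph other than a complete graph, protocols cannot approach the centralized value.

### 3.2. Upper limit bound

Put $\kappa=\Delta\ln N+\ln^6N$.

**Theorem 3.2.** *Under (A1) and (A2a), there is a deterministic protocol, depending only on $\mathcal G$ and $\sigma$, with the following properties for every $X(0)$.*

*(i) For all $t\ge N^C(1+\|\delta(0)\|/\sigma)^4$,*
$$tE(\|\delta(t)\|^2)\le\sigma^2\Big(\frac K2+C\sqrt\kappa\,H+C\kappa N\Big). \tag{6}$$

*(ii) Every $x_i(t)$ converges to $\frac1N\sum_jx_j(0)$ in mean square and almost surely.*

**Remark 3.2.** In this protocol the nodes compute the least squares correction by exchanging messages encoded in small oscillations of their states. The square roots have a simple explanation. Suppose a node at resistance $R$ from a reference node is corrected $n$ times while $t$ doubles. Its outdated correction adds about $R/n$ to the limit, and its messages add about $n$, up to logarithms. The best choice is $n\approx\sqrt R$. Different nodes therefore need different rates, which we arrange through nested Dirichlet problems.

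### 3.3. The optimal limit

**Theorem 3.3.** *Suppose that (A1) and (A2b) hold.*

*(i) If $N>4\Delta$, then*
$$\frac{H}{2^{11}\sqrt\Delta}\le\frac{M^*(\mathcal G)}{\sigma^2}-\frac K2\le C\sqrt\Delta\,\kappa H. \tag{7}$$
*In particular, if $\Delta$ is bounded by a fixed power of $\ln N$, then as $N\to\infty$,*
$$M^*(\mathcal G)=\sigma^2\big(K/2+\widetilde\Theta(H)\big)=\widetilde\Theta(\sigma^2K).$$

*(ii) Along any sequence of graphs with $K/(\kappa N)\to\infty$, we have $M^*(\mathcal G)=(1+o(1))\sigma^2K/2$.*

**Remark 3.3.** Tang and Li [5] asked for the convergence time to a given accuracy. Let $T_\varepsilon$ be the first time after which $E(\|\delta(t)\|^2)\le\varepsilon$ always holds. For the protocol of Theorem 3.2, $T_\varepsilon$ is at most the larger of the threshold in (i) and $\varepsilon^{-1}$ times the right side of (6), rounded up. Under Gaussian noises, for every protocol and almost every initial state, $\limsup_{\varepsilon\to0}\varepsilon T_\varepsilon$ is at least the right side of (5).

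## 4. Examples

In this section the noises are Gaussian with $\sigma=1$.

**Example 4.1.** Consider the SA algorithm with unit weights and $a(t)=\alpha/(t+1)$. Let $(\lambda_k,v_k)$ be orthonormal eigenpairs of $L$ and let $\mathcal D$ be the degree matrix. For $k\ge2$, the moment $V_k(t)=E(v_k^T\delta(t))^2$ satisfies
$$V_k(t+1)=(1-a(t)\lambda_k)^2V_k(t)+a^2(t)\,v_k^T\mathcal Dv_k.$$
As is standard (compare [4,5]), $tE(\|\delta(t)\|^2)$ diverges if $2\alpha\lambda_2\le1$. Otherwise it tends to
$$\sum_{k\ge2}\frac{\alpha^2\,v_k^T\mathcal Dv_k}{2\alpha\lambda_k-1}.$$
This sum is at least $K/(4\lambda_2)$, and it is at most $\Delta K/\lambda_2$ for $\alpha=1/\lambda_2$. Our theorems and the standard values of $K$ and $\lambda_2$ give the following comparison.

| Graph | SA with the best $\alpha$ | $M^*(\mathcal G)$ |
|---|---|---|
| Ring | $\Theta(N^4)$ | $N^2/24+\widetilde\Theta(N^{3/2})$ |
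| Path | $\Theta(N^4)$ | $N^2/12+\widetilde\Theta(N^{3/2})$ |
| Square torus | $\Theta(N^2\ln N)$ | $\widetilde\Theta(N)$ |
| Cubic torus | $\Theta(N^{5/3})$ | $\widetilde\Theta(N)$ |
| Expander of bounded degree | $\Theta(N)$ | $\Theta(N)$ |

**Example 4.2.** In all the graphs above, $H$ has the order of $\sqrt{NK}$. This is not true in general. Attach a path of $\lfloor N^{3/4}\rfloor$ nodes to an expander of bounded degree on the remaining nodes. Then $K=\Theta(N^{3/2})$ and $H=\Theta(N^{9/8})$. The excess over the centralized value is $\widetilde\Theta(N^{9/8})$, while $\sqrt{NK}$ has order $N^{5/4}$.

## 5. Conclusions

For undirected graphs of bounded degree with Gaussian noises, the best mean square limit is the centralized value $\sigma^2K/2$ plus a signalling cost of order $\sigma^2H$, up to logarithmic factors in that cost. The extra factor $1/\lambda_2$ in the SA limit is therefore caused by the algorithm.

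Several questions remain. The logarithmic factors leave the leading constant undetermined on tori of dimension two and higher, and our bounds do not match on dense graphs. The protocol is nonlinear, uses knowledge of the whole graph, and is meant to establish achievability. We do not know the optimal limit for linear protocols, for digraphs, or for sample paths.

## Appendix

By rescaling, we take $\sigma=1$. Adding a constant to all initial states does not change the controls, so we also take $X(0)=\delta(0)$. We use the standard bounds $1/\Delta\le R_{ij}\le N$ for $i\ne j$, $L^+_{ii}\le N$, and $\|L\|\le\min\{2\Delta,N\}$.

For the lower bound, fix a protocol and let $X(0)=\theta$ be random with law $N(0,\Sigma)$, where $\Sigma=(2L)^+$. Take $\theta$ independent of the noises and the seed. Let $\mathcal Z_t$ be generated by the seed and $Z(0),\dots,Z(t-1)$.

Since $X(t)-\theta$ is $\mathcal Z_t$-measurable, $\mathcal Z_t$ is also generated by the seed and $B\theta+W(r)$, $r<t$. Put $\hat\theta(t)=E(\theta\mid\mathcal Z_t)$. By Gaussian conditioning, $\tilde\theta(t)=\theta-\hat\theta(t)$ is independent of $\mathcal Z_t$ and has law $N(0,\Sigma/(t+1))$.

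The vector $\hat\delta(t)=\delta(t)-\tilde\theta(t)$ is $\mathcal Z_t$-measurable. The innovation $\nu(t)=Z(t)-B\hat\delta(t)$ is independent of $\mathcal Z_t$, and
$$\nu(t)\sim N\Big(0,\,I+\frac{B\Sigma B^T}{t+1}\Big),\qquad \hat\theta(t+1)=\hat\theta(t)+\frac{\Sigma B^T\nu(t)}{t+2}. \tag{A.1}$$
Write $q_i(t)=\sum_{l\in\mathcal N_i}(\hat\delta_l(t)-\hat\delta_i(t))^2$.

**Lemma A.1.** *Let $i\ne j$ be nonadjacent, let $0<\varepsilon\le1/2$, and put $n=\lfloor\varepsilon t\rfloor$ and*
$$\xi_{ij}(t)=\sum_{r=t-n}^{t-1}\big(q_i(r)+q_j(r)\big)+\frac{(t+1)^2}{nR_{ij}}\big(\hat\delta_i(t)-\hat\delta_j(t)\big)^2.$$
*Then $P(\xi_{ij}(t)>1/64\mid\mathcal Z_{t-n})\ge1/2$ a.s. for all $t$ beyond a deterministic time.*

**Proof.** Condition on $\mathcal Z_{t-n}$. All sums below run over $t-n\le r<t$. Let $S$ be the set of channels entering $i$ or $j$. For $v\in\mathbf R^{\mathcal E}$, let $v_S$ be $v$ with its entries outside $S$ set to zero.

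Put $f=B\Sigma(\mathbf e_i-\mathbf e_j)$, so that $\|f\|^2=R_{ij}/2$. Reversing a channel changes only the sign of the entry of $f$. Since $i$ and $j$ are nonadjacent, reversal maps $S$ into $S^c$. Hence
$$\|f_S\|^2\le R_{ij}/4\le\|f_{S^c}\|^2. \tag{A.2}$$
Let $b(r)=(B\hat\delta(r))_S$. Then $\|b(r)\|^2=q_i(r)+q_j(r)$ and $Z_S(r)=\nu_S(r)+b(r)$. By (3) and (A.1),
$$\hat\delta_i(t)-\hat\delta_j(t)=\Xi(Z_S)+\sum_r\frac{f_{S^c}^T\nu(r)}{r+2}-\sum_r\frac{f_S^Tb(r)}{r+2}, \tag{A.3}$$
where
$$\Xi(Z_S)=\hat\delta_i(t-n)-\hat\delta_j(t-n)+\sum_r\Big(u_i(r)-u_j(r)+\frac{f_S^TZ_S(r)}{r+2}\Big).$$
Under our conditioning, $\Xi$ is a function of the sequence $Z_S$ alone.

Let $\tilde b(r)=b(r)$ if $\sum_{r'=t-n}^{r}\|b(r')\|^2\le1/64$, and let $\tilde b(r)=0$ otherwise. Put $\tilde Z(r)=\nu(r)+\tilde b(r)$. Since $\tilde b(r)$ is a function of earlier innovations, the sequences $\tilde Z$ and $\nu$ determine each other causally. Given its past, $\tilde Z(r)$ is therefore Gaussian with mean $\tilde b(r)$ and covariance $I+O(1/t)$.

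By the chain rule, the relative entropy of $\tilde Z$ with respect to an independent standard Gaussian sequence is at most $1/128+n\cdot O(t^{-2})$. By Pinsker's inequality, the total variation distance is at most $1/16+o(1)$.

Put $w=\sqrt{nR_{ij}}/(2(t+1))$ and suppose that $\xi_{ij}(t)\le1/64$. Then $\tilde Z_S=Z_S$, and the left side of (A.3) is at most $w/4$ in absolute value. The same bound holds for the last sum in (A.3), by (A.2), the Cauchy–Schwarz inequality and $r+2\ge(t+1)/2$. Thus
$$\Big|\Xi(\tilde Z_S)+\sum_r\frac{f_{S^c}^T\tilde Z(r)}{r+2}\Big|\le\frac w2.$$
For an independent standard Gaussian sequence, the two terms here are independent, and the second is Gaussian with standard deviation at least $w$. The event then has probability at most $(2\pi)^{-1/2}$. Since $(2\pi)^{-1/2}+1/16<1/2$, the lemma follows. ∎

The remaining lemmas concern the upper bound. Choose a node $o$ minimizing $\sum_i\sqrt{R_{io}}$, so that this sum is at most $2H$. Define
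$$U_0=\mathcal V\setminus\{o\},\qquad U_k=\{i:R_{io}>4^k\kappa\}\quad(k\ge1).$$
Let $\ell$ be the last index with $U_\ell\ne\emptyset$. Then $2^\ell\le\sqrt N$. Let $\Gamma_k$ be the inverse of the principal submatrix of $L$ on $U_k$, extended by zeros, with $\Gamma_{\ell+1}=0$. Put
$$D_k=\Gamma_k-\Gamma_{k+1},\qquad\Pi_k=D_kL.$$
The splitting $\Gamma_0=\sum_kD_k$ is the one familiar from the Markov property of the Gaussian free field.

**Lemma A.2.** *We have $D_kLD_k=D_k\succeq0$, and $D_kLD_l=0$ for $k\ne l$. Also $\sum_k\Pi_k=I-\mathbf 1\mathbf e_o^T$, $(I-J)\Gamma_0(I-J)=L^+$ and $\|\Pi_k\|\le N^3$. Finally,*
$$\sum_k2^{-k}\operatorname{tr}D_k\le20\sqrt\kappa\,H,\qquad\sum_k2^k|U_k|\le N+\frac{4H}{\sqrt\kappa}. \tag{A.4}$$

**Proof.** If $v$ is supported in $U_k$, then $\Gamma_kLv=v$. By symmetry, $\Gamma_kL\Gamma_l=\Gamma_{\max\{k,l\}}$. Also $\Gamma_0L=I-\mathbf 1\mathbf e_o^T$. These relations give the identities. The norm bound follows from $D_k\preceq\Gamma_0$ and $(\Gamma_0)_{ii}=R_{io}\le N$.

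The $i$th column of $\Gamma_0-\Gamma_{k+1}$ is harmonic on $U_{k+1}$. Its maximum is therefore attained at some $j\notin U_{k+1}$, where it equals $(\Gamma_0)_{ji}\le(\Gamma_0)_{jj}\le4^{k+1}\kappa$. Hence
$$(D_k)_{ii}\le\min\{R_{io},4^{k+1}\kappa\},$$
and $(D_k)_{ii}=0$ for $i\notin U_k$. Moreover,
$$\sum_{k\ge1:\ i\in U_k}2^k\le2\sqrt{R_{io}/\kappa}.$$
Summing over $i$ gives the second bound in (A.4). For the first, node $i$ contributes at most $2\sqrt{\kappa R_{io}}$ at $k=0$, and at most $8\sqrt{\kappa R_{io}}$ over all $k\ge1$. ∎

For $\emptyset\ne U\subsetneq\mathcal V$, call a family $\Phi\subset\mathbf R^N$ *admissible in $U$* if $\phi^TL\phi=1$ for all $\phi\in\Phi$, and the supports of its members are pairwise disjoint connected subsets of $U$.

**Lemma A.3.** *For every matrix $F$ with $N$ rows that vanish outside $U$, there is an admissible family $\Phi$ in $U$ with*
$$\sum_{\phi\in\Phi}\|F^TL\phi\|^2\ge\frac{\operatorname{tr}(F^TLF)}{C\ln^4N}.$$

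**Proof.** We may assume $\operatorname{tr}(F^TLF)=m$. Write $F(i)$ for the $i$th row. Give the edge $e=\{i,j\}$ the length $l_e=(1+\|F(i)-F(j)\|^2)^{1/2}$, and let $\rho$ be the resulting path metric. Then $\sum_el_e^2=2m$ and $\|F(i)-F(j)\|\le\rho(i,j)$. For $i\ne j$ we have $1\le\rho(i,j)\le N^2$.

Put $b=16\log_2N$. We use the following consequence of [16, Lemma 3.1]. For every $r>0$, an $N$-point metric space has a random partition into cells of diameter at most $r$, such that each closed ball of radius $r/b$ lies in one cell with probability at least $1/2$.

Take independent such partitions $\mathcal P_q$ at the scales $r_q=2^{q-1}$, $0\le q\le M$, where $M$ is the least index with $r_M\ge N^2$. The cells of $\mathcal P_0$ are singletons, and we take $\mathcal P_M=\{\mathcal V\}$. For $A\in\mathcal P_q$, with the convention $\rho(i,\emptyset)=\infty$, put
$$\zeta_A(i)=\min\Big\{1,\frac{b\,\rho(i,\mathcal V\setminus A)}{r_q}\Big\},\qquad\bar\zeta_q(i)=E\sum_{A\in\mathcal P_q}\zeta_A(i),\qquad\psi_A=\frac{\zeta_A}{\bar\zeta_q}.$$
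Then $1/2\le\bar\zeta_q\le1$ and $E\sum_A\psi_A=1$. Across an edge $e$, the function $\zeta_A$ changes by at most $bl_e/r_q$, and $\bar\zeta_q$ by at most $2bl_e/r_q$. So $0\le\psi_A\le2$, and $\psi_A$ changes by at most $10bl_e/r_q$.

Choose a point $c_A$ in each cell, outside $U$ whenever possible. The function $i\mapsto E\sum_{A\in\mathcal P_q}\psi_A(i)F(c_A)$ equals $F$ for $q=0$ and vanishes for $q=M$. By telescoping and independence,
$$F=\sum_{q<M}E\,G_q,\qquad G_q(i)=\sum_{A\in\mathcal P_q,\ A'\in\mathcal P_{q+1}}\psi_A(i)\psi_{A'}(i)\big(F(c_A)-F(c_{A'})\big).$$
Hence $\operatorname{tr}(F^TLG_q)\ge m/M$ for some $q$ and some realization, which we now fix.

The products $\psi_A\psi_{A'}$ have the disjoint supports $A\cap A'$. If such a support meets $\mathcal V\setminus U$, its coefficient is zero. Every other nonempty support has a coefficient of norm at most $3r_q$. Each product changes by at most $30bl_e/r_q$ across $e$, and each edge meets at most two supports.

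Split the products with nonzero coefficients over the connected components of their supports. This preserves the sum of their quadratic forms in $L$. After normalization we obtain an admissible family $\Phi$ with
$$G_q=\sum_{\phi\in\Phi}\phi\,a_\phi^T,\qquad\sum_\phi\|a_\phi\|^2\le2(90b)^2\sum_el_e^2=(180b)^2m.$$
Since $\sum_\phi a_\phi^TF^TL\phi\ge m/M$, the Cauchy–Schwarz inequality gives $\sum_\phi\|F^TL\phi\|^2\ge m/(180bM)^2$. ∎

A *symbol* is a real number $h$ sent by one node and received by each neighbor as $h+\xi$. The noise $\xi$ may depend on the neighbor. It satisfies $E(e^{v\xi}\mid\text{past})\le e^{v^2/2}$ for all real $v$, where the past includes $h$. In particular, $\|\xi\|_4\le2$. In the next two lemmas, symbols are sent one after another. The proof of Theorem 3.2 realizes them in the model (2)–(3).

**Lemma A.4.** *Let $Q\ge2$ be an integer. Using at most $C\ln Q$ symbols, a node can send any real random message $y$ so that each neighbor obtains $\hat y$ with $\|\hat y-y\|_4\le5/Q$. If $\|y\|_4\le Q$, each symbol has second moment at most $1$.*

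**Proof.** Write $y=y'+y''$ with $y'=y1_{\{|y|\le Q^3\}}$. Send $Qy''$ as one symbol. Dividing by $Q$, the receiver recovers $y''$ with error at most $2/Q$ in $\|\cdot\|_4$. If $\|y\|_4\le Q$, then $E(Qy'')^2\le Q^2E(y^4)/Q^6\le1$.

Round $y'$ to one of the $2Q^4+1$ multiples of $1/Q$ in $[-Q^3,Q^3]$. Let $n=\lceil160\ln Q\rceil$. The greedy Gilbert–Varshamov construction gives at least $e^{n/8}\ge Q^{20}$ words in $\{\pm1\}^n$ at mutual Hamming distance at least $n/4$. Send the word assigned to the rounded value, and decode to the nearest assigned word.

A given wrong word is chosen with conditional probability at most $e^{-n/8}$. So decoding fails with probability at most $2Q^{-16}$, and its error is at most $2Q^3$. The total error in $\|\cdot\|_4$ is at most $(2+1/2+2^{5/4})/Q\le5/Q$. ∎

**Lemma A.5.** *Let $c\ge1$ and $0\le k\le\ell$. Let $y\in\mathbf R^{\mathcal E}$ and $d\in\mathbf R^N$ be random, with $d$ supported in $U_k$. Suppose node $i$ holds $d_i$ and $y_{ji}$, $j\in\mathcal N_i$, and put $Y=\|y\|_4+\|d\|_4$. There is a fixed schedule of at most $C_c\kappa|U_k|$ symbols after which each node holds its entry of a vector $\hat v$, supported in $U_k$, with*
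$$\big\|\hat v-D_k(\tfrac12B^Ty+Ld)\big\|_4\le N^{-c}(1+Y).$$
*If $Y\le N^c$, every symbol has second moment at most $1$. The constant $C_c$ depends only on $c$.*

**Proof.** First suppose that messages are exact. With at most $2\Delta|U_k|$ messages, the nodes of $U_k$ obtain their entries of $b=\frac12B^Ty+Ld$. It remains to approximate $\Gamma_kb$ and $\Gamma_{k+1}b$.

Let $U$ be $U_k$ or $U_{k+1}$, assumed nonempty, and let $v^*$ be the corresponding solution. On vectors supported in $U$, the norm $\|v\|_L=(v^TLv)^{1/2}$ satisfies
$$N^{-1}\|v\|\le\|v\|_L\le N\|v\|. \tag{A.5}$$
Starting from $v=0$, perform iterations
$$v\leftarrow v+\frac12\sum_{\phi\in\Phi}\phi\,\phi^T(b-Lv) \tag{A.6}$$
with admissible families $\Phi$. Each iteration multiplies $v-v^*$ by $I-P$, where $P=\frac12\sum_\phi\phi\phi^TL$.

An edge meets at most two supports, so $\|\sum_\phi a_\phi\phi\|_L^2\le2\sum_\phi a_\phi^2$. Thus $P$ is self-adjoint with $0\preceq P\preceq I$ in the $L$ inner product, and
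$$\|(I-P)v\|_L^2\le\|v\|_L^2-\frac12\sum_\phi(\phi^TLv)^2. \tag{A.7}$$

Choose the families in advance as follows. Start with a matrix $F$ whose columns form an $L$-orthonormal basis of the vectors supported in $U$. Select $\Phi$ by Lemma A.3, replace $F$ by $(I-P)F$, and repeat. By (A.7), $\operatorname{tr}(F^TLF)$ shrinks by a factor $1-1/(C\ln^4N)$ each time. This trace starts below $N$ and bounds the squared operator norm of the product of the factors $I-P$. So $C_c\ln^5N$ iterations give $\|v-v^*\|\le\frac14N^{-c}(\|y\|+\|d\|)$.

One iteration takes at most $3|U|$ messages. Each node of $U$ announces $v_i$. Each sum in (A.6) is then collected along a spanning tree of the support of $\phi$ and passed back down that tree. In total there are at most $C_c(\Delta+\ln^5N)|U_k|$ messages.

Now send all messages by Lemma A.4, and write each received value as the sent value plus an error. All messages and outputs are linear in $y$, $d$ and these errors. Their coefficients are bounded by an absolute power of $N$, for the following reasons. By (A.5), $\|\phi\|\le N$, so a unit error changes $b$, the messages of the current iteration, and the next iterate by at most such a power. Later iterations do not increase the $L$-norm of a perturbation of $v$. A perturbation of $b$ changes every iterate, in $L$-norm, by at most twice the change in $v^*$.

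There are at most $C_cN^C$ errors, each at most $5/Q$ in $\|\cdot\|_4$. Take $Q$ to be a sufficiently large power of $N$, depending on $c$. Then the errors contribute at most $N^{-c}$ to the output. If $Y\le N^c$, every message also has $\|\cdot\|_4$-norm at most $Q$. Each message uses at most $C_c\ln N$ symbols, which proves the lemma. ∎

**Proof of Theorem 3.1.** Suppose (5) fails on a set of positive measure. Then there are a number $c$ smaller than its right side and an event $A\in\sigma(\theta)$ of positive probability such that $tE_A\|\delta(t)\|^2\le c$ for all large $t$. Here $E_A$ is expectation conditional on $A$.

We first separate the estimation error. Put $\pi_t=P(A\mid\mathcal Z_t)$. Since $\hat\theta(t)\to\theta$, martingale convergence gives $\pi_t\to1_A$ a.s. As $\pi_t$ is independent of $\tilde\theta(t)$, replacing $1_A$ by $\pi_t$ and using the Cauchy–Schwarz inequality gives
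$$tE_A\|\tilde\theta(t)\|^2\to\operatorname{tr}\Sigma=K/2.$$
It follows that $tE(\pi_t\|\hat\delta(t)\|^2)$ is bounded for large $t$. By Hölder's inequality,
$$\|E(1_A\tilde\theta(t)\mid\mathcal Z_t)\|=\|E((1_A-\pi_t)\tilde\theta(t)\mid\mathcal Z_t)\|\le\big(2\pi_t(1-\pi_t)\big)^{3/4}\|\tilde\theta(t)\|_4.$$
Therefore
$$|E(1_A\hat\delta^T\tilde\theta)|\le2\|\tilde\theta\|_4\big(E\,\pi_t\|\hat\delta\|^2\big)^{1/2}\big(E\,\pi_t^{1/2}(1-\pi_t)^{3/2}\big)^{1/2}=o(1/t).$$
Since $\delta=\hat\delta+\tilde\theta$, we obtain
$$\hat c:=\limsup_{t\to\infty}tE_A\|\hat\delta(t)\|^2\le c-K/2. \tag{A.8}$$

Apply Lemma A.1 to each nonadjacent pair with $\varepsilon_{ij}=1/(2\sqrt{\Delta R_{ij}})\le1/2$. It gives
$$P\big(A\cap\{\xi_{ij}(t)>1/64\}\big)\ge\tfrac12P(A)-E|1_A-\pi_{t-n}|,$$
so $\liminf_tE_A\xi_{ij}(t)\ge1/128$. Multiply $E_A\xi_{ij}(t)$ by $\varepsilon_{ij}R_{ij}$, sum over the nonadjacent pairs, and average over $T\le t<2T$. The result is at least $NH'/(256\sqrt\Delta)-o(1)$.

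We now bound the same average from above. Each time $r$ in the sum defining $\xi_{ij}$ lies in $[T/2,2T)$ and occurs for at most $2\varepsilon_{ij}T$ values of $t$. Moreover,
$$2\varepsilon_{ij}^2R_{ij}=\frac1{2\Delta},\qquad\sum_{i<j}(q_i+q_j)\le4\Delta N\|\hat\delta\|^2,\qquad\sum_{i<j}(\hat\delta_i-\hat\delta_j)^2=N\|\hat\delta\|^2.$$
The first parts of the $\xi_{ij}$ thus contribute at most $2N\hat c\ln4+o(1)$. The second parts contribute at most $N\hat c+o(1)$. Since $2\ln4+1<4$, we get $\hat c\ge H'/(2^{10}\sqrt\Delta)$. This contradicts (A.8) and the choice of $c$.

Finally, the resistances of the edges sum to $N-1$ by Foster's identity. Hence $H-H'\le\sqrt{m(N-1)}/N\le\sqrt\Delta$. If $N>4\Delta$, then $H\ge(N-1)/(2\sqrt\Delta)\ge2\sqrt\Delta$, so $H'\ge H/2$. ∎

**Proof of Theorem 3.2.**

*Step 1: The protocol.* The state has the form $X(t)=p(t)+s(t)$. The base state $p$ is piecewise constant, and $s$ carries symbols. There is one correction task for each level $k=0,\dots,\ell$, and one averaging task.

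Let $\Lambda_k$ be the number of symbols in Lemma A.5, with an absolute constant $c$ to be fixed in Step 3. Let $\Lambda_*$ be a sufficiently large absolute integer multiple of $N$. Let $\Lambda$ be the least power of two that is at least $\Lambda_*+\sum_k2^k\Lambda_k$. By (A.4),
$$\Lambda\le C(\kappa N+\sqrt\kappa\,H). \tag{A.9}$$
Let $T_0$ be the least power of two that is at least $\max\{2^{\ell+1}\Lambda,100N^{14}\}$. Then $T_0\le N^C$. Before $T_0$ the nodes stay still, and $p(T_0)=X(0)$.

Divide later time into *periods* $[T,2T)$, where $T=T_0,2T_0,4T_0,\dots$. Divide each period into *frames* of $2\Lambda$ steps, and each frame into $\Lambda$ pairs of consecutive steps. In every frame, assign $2^k\Lambda_k$ pairs to level $k$ and $\Lambda_*$ pairs to the averaging task. The base state will jump only at the start of a frame.

In the period $[T,2T)$, one symbol uses $T/(2\Lambda)$ successive pairs of its task. To send $h$, node $i$ sets $s_i=h\sqrt{\Lambda/T}$ on the first step of each pair and $s_i=-h\sqrt{\Lambda/T}$ on the second. All other entries of $s$ are zero, and $s=0$ on unused pairs.

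A neighbor $j$ sums $z_{ij}(r)-z_{ij}(r+1)$ over these pairs $(r,r+1)$ and multiplies by $\sqrt{\Lambda/T}$. The base states cancel. By (A2a), the result is $h+\xi$ with $\xi$ as required for a symbol. Note also that $s$ sums to zero over each frame.

For level $k$, divide each period into $2^k$ equal *epochs*. Each epoch consists of whole frames and provides $\Lambda_k$ symbols. List the epochs as $[\tau_a,\tau_{a+1})$, $a\ge0$, with lengths $h_a\le2^{-k}\tau_a$. Level $k$ adds a jump $d_a$ to $p$ at time $\tau_a$, with $d_0=d_1=0$. During epoch $a+1$, it applies Lemma A.5 to
$$y=\tau_{a+1}^{-1/2}\sum_{r=\tau_a}^{\tau_{a+1}-1}Z(r),\qquad d=\tau_{a+1}^{-1/2}h_ad_{a+1}, \tag{A.10}$$
and sets $d_{a+2}=-\tau_{a+1}^{-1/2}\hat v$. The *ideal jump*, given by exact computation from the same inputs, is
$$\bar d_{a+2}=-\frac1{\tau_{a+1}}D_k\Big(\frac12B^T\sum_{r=\tau_a}^{\tau_{a+1}-1}Z(r)+h_aLd_{a+1}\Big). \tag{A.11}$$
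We put $\bar d_0=\bar d_1=0$.

For the averaging task, put $S_n=T_0^{2^n}$ and $\mu(t)=\mathbf 1^Tp(t)/N$. Node $i$ knows its displacement $p_i(S_n)-x_i(0)$. During $[S_n,S_{n+1})$, the displacements are summed along a spanning tree and their average is passed back. This takes at most $2N$ messages, sent by Lemma A.4 with $Q=S_{n+1}$. The interval provides $\Lambda_*\log_2S_n$ symbols, which is enough. At time $S_{n+1}$, each node subtracts its value of the average from $p_i$. The ideal jump is $-\mu(S_n)\mathbf 1$.

For a jump of any task, let $\epsilon$ be the actual jump minus the ideal one. Define
$$\mathcal R(t)=\sum_{\text{jumps at times }\tau\le t}\tau\|\epsilon\|,\qquad\beta=T_0\|\delta(0)\|.$$

*Step 2: Comparison with least squares.* For $t\ge T_0$, let $t_k$ be the start of the level-$k$ epoch preceding the one containing $t$. In the first epoch put $t_k=T_0$. Then $t/t_k\le1+3\cdot2^{-k}$. Define
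$$g_k(t)=-\frac1{2t_k}D_kB^T\sum_{r=T_0}^{t_k-1}W(r),\qquad g(t)=\sum_kg_k(t).$$
We claim that, on every sample path,
$$\|\Pi_kp(t)-g_k(t)\|\le\frac{4N^3}t\big(\beta+2\mathcal R(t)\big). \tag{A.12}$$

Fix $k$. Put $v_a=\Pi_kp(\tau_a)$ and $w_a=\frac12D_kB^T\sum_{r=\tau_a}^{\tau_{a+1}-1}W(r)$. Let $\eta_a$ be the sum of $\|\epsilon\|$ over all jumps in $(\tau_a,\tau_{a+1}]$. By Lemma A.2, $\Pi_k$ fixes the ideal jumps of level $k$ and annihilates those of all other tasks. Hence, for $r$ in epoch $a$,
$$\|v_{a+1}-v_a-\bar d_{a+1}\|\le N^3\eta_a,\qquad\|\Pi_kp(r)+\Pi_kd_{a+1}-v_{a+1}\|\le N^3\eta_a. \tag{A.13}$$
Since $s$ sums to zero over an epoch, (A.11) reads
$$\tau_{a+1}\bar d_{a+2}=-\sum_{r=\tau_a}^{\tau_{a+1}-1}\big(\Pi_kp(r)+\Pi_kd_{a+1}\big)-w_a.$$
With (A.13), this gives
$$\|\tau_{a+1}v_{a+2}-\tau_av_{a+1}+w_a\|\le N^3(\tau_a\eta_a+\tau_{a+1}\eta_{a+1}).$$
Sum these relations, starting from $\|\tau_0v_1\|\le N^3(\beta+\tau_0\eta_0)$, and add the errors since the start of the current epoch. Each error is counted at most twice, with a weight at most its time. Dividing by $t_k\ge t/4$ proves (A.12). In the first epoch, (A.12) holds directly.

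The vector $g(t)$ has the form $\sum_rA_rW(r)$ with deterministic matrices $A_r$. By Lemma A.2,
$$\sum_rA_rA_r^T=\sum_k\frac{t_k-T_0}{2t_k^2}D_k\preceq\frac1{2t}\sum_k(1+3\cdot2^{-k})D_k\preceq\frac2t\Gamma_0. \tag{A.14}$$
By (A2a), the left side is a sub-Gaussian variance matrix for $g(t)$, so it bounds $E(gg^T)$. The same argument applies to each $g_k$. With (A.4), we get
$$tE\|(I-J)g(t)\|^2\le\frac K2+30\sqrt\kappa\,H,\qquad\|g(t)\|_4+\|g_k(t)\|_4\le\frac{CN}{\sqrt t}. \tag{A.15}$$

*Step 3: The jump errors.* Put $\chi(t)=t^{-1/2}+\beta t^{-3/4}$. We show by induction on time that each jump at time $\tau$ satisfies
$$\|\epsilon\|_4\le N^{-5}\chi(\tau). \tag{A.16}$$
For an averaging jump, Lemma A.4 gives $\|\epsilon\|_4\le10N^2/\tau$. This implies (A.16), because $\tau\ge100N^{14}$.

Suppose (A.16) holds for all jumps up to time $t$. There are at most $2^{\ell+1}\le2\sqrt N$ jumps per period, and $\tau\chi(\tau)$ grows geometrically from period to period. Thus $\|\mathcal R(t)\|_4\le CN^{-9/2}t\chi(t)$, and (A.12) gives
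$$\|\Pi_kp(t)-g_k(t)\|_4\le4N^3\beta/t+CN^{-3/2}\chi(t). \tag{A.17}$$

Consider a level-$k$ jump at $\tau_{a+2}$, assuming (A.16) at earlier times. By (A.15) and (A.17), we have $\|\Pi_lp(r)\|_4\le CN^3\chi(r)$ for every level $l$ and $T_0\le r\le\tau_{a+1}$. This also bounds $Bp(r)=B\sum_l\Pi_lp(r)$. By (A.13),
$$\|d_{a+1}\|_4\le CN^3\chi(\tau_{a+1}). \tag{A.18}$$
The noise sum over the epoch has $\|\cdot\|_4$-norm at most $CN\sqrt{h_a}$. So the inputs (A.10) satisfy
$$Y\le N^{c_0}\sqrt{\tau_{a+1}}\,\chi(\tau_{a+1}), \tag{A.19}$$
where $c_0$ is absolute and does not depend on $c$. Lemma A.5 now gives
$$\|\epsilon\|_4\le\tau_{a+1}^{-1/2}N^{-c}(1+Y)\le4N^{c_0-c}\chi(\tau_{a+2}).$$
The choice $c=c_0+7$ completes the induction. Thus (A.16)–(A.19) hold at all times.

*Step 4: The average.* Let $t\in[S_{n+1},S_{n+2})$. The ideal averaging jump at $S_{n+1}$ cancels $\mu(S_n)$. So $\mu(t)$ is the mean entry of the sum of the level jumps and averaging errors in $(S_n,t]$. By (A.16), (A.18) and a geometric sum,
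$$\Big\|\max_{S_{n+1}\le t<S_{n+2}}|\mu(t)|\Big\|_4\le CN^4\chi(S_n). \tag{A.20}$$
Also $\mu(S_0)=0$. Together with the bounds on $\Pi_kp$, this shows that every averaging message has $\|\cdot\|_4$-norm at most $N^C(1+\beta)$.

*Step 5: Conclusion.* Let $t\ge N^C(1+\|\delta(0)\|)^4$, with $C$ large enough. Then $\sqrt r\chi(r)\le2$ for $r\ge t/2$. By (A.19), each correction computation in progress has $Y\le N^c$. The averaging computation in progress has $Q>t$, which exceeds the bound in Step 4.

By Lemmas A.4 and A.5, the symbol being sent at time $t$ therefore has second moment at most $1$. Hence
$$tE\|s(t)\|^2\le2\Lambda. \tag{A.21}$$
Summing (A.17) over the $\ell+1\le\sqrt N$ levels gives
$$\|(I-J)(p(t)-g(t))\|_4\le CN^{-1}t^{-1/2}. \tag{A.22}$$
By (A.14), (A.15) and $L^+_{ii}\le N$, it follows that
$$tE\|(I-J)p(t)\|^2\le\frac K2+30\sqrt\kappa\,H+C,\qquad tE\big((I-J)p(t)\big)_i^2\le CN\quad\text{for every }i.$$
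The signal $s(t)$ is supported on a single node $i$, which the schedule fixes in advance. Thus
$$\|\delta(t)\|^2\le\|(I-J)p(t)\|^2+\big((I-J)p(t)\big)_i^2+2\|s(t)\|^2.$$
With (A.9) and (A.21), this proves (i).

For (ii), write $X(t)=\mu(t)\mathbf 1+(I-J)p(t)+s(t)$, and recall that the initial average is zero. The bounds in (A.20) are summable in $n$. By (A.15) and (A.22), $E\|(I-J)p(t)\|^4=O(t^{-2})$, which is summable in $t$. Each sufficiently late period $[T,2T)$ contains at most $\Lambda$ symbols, each with second moment at most $1$, so
$$E\max_{T\le t<2T}\|s(t)\|^2\le\Lambda^2/T.$$
This is summable over the periods. All three terms therefore tend to zero in mean square and almost surely. ∎

**Proof of Theorem 3.3.** Since $R_{ij}\ge1/\Delta$ and $N\ge3$, we have $N\le3\sqrt\Delta\,H$ and $H\le\sqrt\Delta\,K$. Part (i) now follows from Theorems 3.1 and 3.2. The Cauchy–Schwarz inequality gives $H\le\sqrt{NK/2}$. If $K/(\kappa N)\to\infty$, the last two terms in (6) are therefore $o(K)$. Together with (5), this proves (ii). ∎

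## References

[1] M. Huang, J.H. Manton, Coordination and consensus of networked agents with noisy measurements: stochastic algorithms and asymptotic behavior, SIAM J. Control Optim. 48 (2009) 134–161.

[2] S. Kar, J.M.F. Moura, Distributed consensus algorithms in sensor networks with imperfect communication: link failures and channel noise, IEEE Trans. Signal Process. 57 (2009) 355–369.

[3] T. Li, J.-F. Zhang, Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises, IEEE Trans. Automat. Control 55 (2010) 2043–2057.

[4] R. Rajagopal, M.J. Wainwright, Network-based consensus averaging with general noisy channels, IEEE Trans. Signal Process. 59 (2011); arXiv:0805.0438.

[5] H. Tang, T. Li, Convergence rates of discrete-time stochastic approximation consensus algorithms: Graph-related limit bounds, Systems Control Lett. 112 (2018) 9–17.

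[6] G. Yin, L.Y. Wang, Y. Sun, D. Casbeer, R. Holsapple, D. Kingston, Asymptotic optimality for consensus-type stochastic approximation algorithms using iterate averaging, J. Control Theory Appl. 11 (2013) 1–9.

[7] N. Noorshams, M.J. Wainwright, Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links, IEEE J. Sel. Top. Signal Process. 5 (2011); arXiv:1302.2129.

[8] P. Barooah, J.P. Hespanha, Estimation from relative measurements: electrical analogy and large graphs, IEEE Trans. Signal Process. 56 (2008) 2181–2193.

[9] B. Bamieh, M.R. Jovanović, P. Mitra, S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, IEEE Trans. Automat. Control 57 (2012); arXiv:1112.4011.

[10] E. Tegling, P. Mitra, H. Sandberg, B. Bamieh, On fundamental limitations of dynamic feedback control in regular large-scale networks, IEEE Trans. Automat. Control 64 (2019); arXiv:1710.02880.

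[11] H.S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control 6 (1968) 131–147.

[12] P. Grover, A. Sahai, Implicit and explicit communication in decentralized control, arXiv:1010.4854, 2010.

[13] D.A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl. 35 (2014) 835–885.

[14] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, T. Gouleakis, Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts, Distrib. Comput. 36 (2023) 475–499.

[15] J. Xu, Iterative methods by space decomposition and subspace correction, SIAM Rev. 34 (1992) 581–613.

[16] M. Mendel, A. Naor, Ramsey partitions and proximity data structures, J. Eur. Math. Soc. 9 (2007) 253–275; arXiv:cs/0511084.

[17] J.R. Lee, A. Naor, Extending Lipschitz functions via random metric partitions, Invent. Math. 160 (2005) 59–95.

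[18] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, J. Li, Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms, in: Proc. 54th ACM Symposium on Theory of Computing, 2022.
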